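# Limits of Age-Based Scheduling with Link Reuse in a Quantum Switch with Complete Request Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the age of entanglement establishment (AoEE) of a quantum switch with $N$ users and $M$ memory registers can be reduced by reusing link-level entanglements within a slot. For request sets consisting of all user subsets of given cardinalities, we prove a lower bound for every causal policy and match it within a factor polynomial in $N$ and $M$. We then let $N$ grow with all requests present, $M=\Theta(N)$, link probabilities bounded away from zero, and swapping probabilities constant or geometric in the cardinality. Below an explicit critical memory size, we find the exact exponent of the optimal AoEE. Above it, the optimal AoEE is a staircase in $M$, which we determine within a factor $1+o(1)$ except within $N^{3/4}$ registers of explicit thresholds. If the link probabilities are also bounded away from one, every policy of the original model, which forbids reuse, is exponentially worse.

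## I. Introduction

Distributed quantum computing and conference key agreement consume entangled states shared by several remote users. A quantum switch supplies such states in two stages. It first generates link-level entanglements (LLEs) with individual users, each occupying one memory register. It then merges some of them by entanglement swapping. Both stages can fail.

Nain et al. [3] analyze a switch with unlimited memory that serves any group of a fixed size as soon as its LLEs are present. Promponas, Valls and Tassiulas [4] impose a memory limit. Their switch gives at most one register to each user and chooses requests after seeing which LLEs succeeded. They describe the capacity region by a formula of exponential size and give a throughput-optimal policy.

Our starting point is the work of Mitrolaris, Banerjee and Ulukus [1], who introduced the AoEE and analyzed three policies for it, called SSR, SMW and MMA. Index policies followed in [2]. Their running examples contain all requests up to some cardinality, and so up to $2^N-N-1$ requests. In both papers, a register is tied to a request in advance, and the LLEs of an incomplete request are thrown away. Both remark that reusing these LLEs can only help, but neither quantifies the gain. In addition, [1] observes steps in its performance curves and points to the need to identify the memory increments that matter. This leads to our question:

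*What is the smallest AoEE attainable with reuse, and at which memory sizes does it improve?*

Our contributions are as follows. Theorem 1 determines the optimal AoEE within a polynomial factor whenever each cardinality that occurs is represented by all of its user subsets. The link probabilities, swapping probabilities and memory size are arbitrary. The remaining results concern large switches with all requests, linear memory, link probabilities bounded away from zero, and constant or geometric swapping probabilities. Theorem 2 gives the exponent of the optimal AoEE and a critical memory size. Theorem 3 locates the steps above that size and gives the leading constant between them. Proposition 1 shows that, for uniformly lossy links, all policies in the model of [1], [2] lose an exponential factor.

Three ingredients come from earlier work. Lemma 1 is the usual age converse of Kadota et al. [5]. The marking procedure in Appendix D adapts an idea of Cohen and Wajc [6] from online matching. One step of Appendix C is a reverse hypercontractive inequality of the kind studied in [7]. All proofs are given in the appendices.

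## II. System Model

We identify a request with its set of users $S\subseteq[N]$, where $2\le|S|\le M$, and write $s_i=\mathbb 1\{i\in S\}$. The request set $\mathcal R$ has size $R$. Its set of cardinalities is $\Lambda$, and $\mathcal C(\lambda)$ contains its requests of cardinality $\lambda$. We call $\mathcal R$ *complete* if $|\mathcal C(\lambda)|=\binom N\lambda$ for every $\lambda\in\Lambda$.

In each slot, the switch gives $m_i$ registers to user $i$, with $|m|:=\sum_i m_i\le M$. User $i$ independently obtains $X_i\sim\mathrm{Bin}(m_i,p_i)$ LLEs, where $p_i\in(0,1]$. Let $W=\{i:X_i\ge1\}$ be the set of connected users. After observing $X$, the switch *attempts* a collection of distinct requests in which each user $i$ appears at most $X_i$ times. An attempt on $S$ independently serves it with probability $q_S:=q_{|S|}\in(0,1]$. All LLEs expire at the end of the slot.

The age $h_S(t)$ is $t$ minus the last slot before $t$ in which $S$ was served, or $t$ if there is none. For $\mathcal A\subseteq\mathcal R$, let
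$$H_T(\mathcal A)=\frac1T\sum_{t=1}^T\sum_{S\in\mathcal A}\mathbb E[h_S(t)].$$
The average age of a policy is $\limsup_T H_T(\mathcal R)/R$. Its infimum over causal policies is $\Delta^\star$.

The model of [1] is the special case in which the switch first schedules requests and gives each one a private register for each of its users. A scheduled request $S$ is then attempted with probability $v(S)=\prod_{i\in S}p_i$. We write $\Delta^\circ$ for the optimal average age in that model.

For real $x\ge0$, let $\langle x\rangle$ be the random integer in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. For $\theta\ge0$ and an integer $K\ge1$, define
$$G_\theta(x)=\mathbb E\,e^{\theta\langle x\rangle},\qquad g_{K,p}(x)=\frac1K\,\mathbb E\min\{\mathrm{Bin}(\langle x\rangle,p),K\}.$$
Thus $a_i(x):=g_{1,p_i}(x)$ is the probability that user $i$ connects. On $[k,k+1]$, the slope of $g_{K,p}$ is $\frac pK\mathbb P(\mathrm{Bin}(k,p)<K)$. Hence $g_{K,p}$ is concave, and its right derivative satisfies
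$$g_{K,p}'(x)\ge\frac pK\bigl(1-g_{K,p}(x)\bigr).\tag{1}$$

## III. Main Results

### A. A Lower Bound for All Causal Policies

All our converses assign prices to requests and bound the total price that can be attempted in one slot.

**Lemma 1.** *Let $y(S)\ge0$ for $S\in\mathcal A\subseteq\mathcal R$. Suppose that, in every slot, the sum of $y(S)$ over the attempted $S\in\mathcal A$ has expectation at most $B$. Then*
$$\liminf_T H_T(\mathcal A)\ge\frac1{2B}\Bigl(\sum_{S\in\mathcal A}\sqrt{y(S)/q_S}\Bigr)^2 .$$

To find good prices, we write the memory constraint as $\prod_i e^{\theta m_i}\le e^{\theta M}$, which separates the users.

**Definition 1.** Let $\mathcal P_i(\theta)\subset\mathbb R^2$ be the convex hull of the origin and the points
$$e^{-\theta k}\bigl(1-a_i(k),\,a_i(k)\bigr),\qquad k=0,1,\dots,M.$$
For $\nu_i=(\nu_i(0),\nu_i(1))\in\mathcal P_i(\theta)$, put $\nu(S)=\prod_i\nu_i(s_i)$. For a nonempty family $\mathcal A$ of subsets of $[N]$ with weights $q_S>0$, define
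$$\Psi_{\mathcal A}(\nu)=\sum_{S\in\mathcal A}\frac1{q_S\nu(S)},\qquad U_{\mathcal A}(\theta)=\min_{\nu}\Psi_{\mathcal A}(\nu),\qquad F(\mathcal A)=\sup_{\theta\ge0}e^{-\theta M}U_{\mathcal A}(\theta).$$

The minimization is a convex problem in only $2N$ variables.

**Lemma 2.** *Let $\nu$ attain $U=U_{\mathcal A}(\theta)$. Let $Q(S)=1/(Uq_S\nu(S))$, a distribution on $\mathcal A$, and let $\beta$ be the product of its $N$ marginals. Every causal policy satisfies*
$$\liminf_T H_T(\mathcal A\cap\mathcal R)\ge\frac{e^{-\theta M}U}{M}\Bigl(\sum_{S\in\mathcal A\cap\mathcal R}\sqrt{Q(S)\beta(S)}\Bigr)^2 .$$

### B. Opportunistic Stationary Randomized Scheduling Policies

The matching policies ignore the ages and serve whichever users happen to connect.

**Definition 2.** An *opportunistic rule* draws $m_1,\dots,m_N$ independently, each from a fixed distribution on two consecutive integers. If $|m|\le M$, it uses this allocation and attempts $W$, provided that $W\in\mathcal R$. Otherwise it idles. An *opportunistic stationary randomized* (OSR) policy draws a rule independently in each slot from a fixed distribution on a finite list.

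Once the list is stored, a rule takes $O(N)$ operations to execute, however large $R$ is.

**Lemma 3.** *For every nonempty $\mathcal A\subseteq\mathcal R$, some OSR policy with $O(NM^2\ln N)$ rules serves each $S\in\mathcal A$ with a per-slot probability $r_S$ such that*
$$\sum_{S\in\mathcal A}\frac1{r_S}\le C\,N^3M^3(\ln N)^2F(\mathcal A),$$
*where $C$ is an absolute constant.*

Lemmas 2 and 3 hold for arbitrary request sets. They match when $Q$ is not too far from a product distribution, as happens for complete request sets.

**Theorem 1.** *Let $\mathcal R$ be complete, and let $V=\frac1R\sum_{\lambda\in\Lambda}F(\mathcal C(\lambda))$. For all link and swapping probabilities and all $M\ge\max\Lambda$,*
$$\frac{V}{M(N+1)}\le\Delta^\star\le C\,N^4M^3(\ln N)^2\,V.$$
*An OSR policy achieves the upper bound.*

### C. The Critical Memory Size

From now on, we let $N\to\infty$ under the following assumption. Implied constants may depend on its fixed parameters.

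**Assumption 1.** All $2^N-N-1$ requests are present, $N\le M\le C_0N$, $p_i\ge p_{\min}$ for all $i$, and $q_\lambda=q_0q^\lambda$. Here $C_0$, $p_{\min}>0$, $q_0>0$ and $q\in(0,1]$ are fixed.

This covers a constant swapping probability, and also a swap built from $\lambda-1$ independent, equally reliable two-qubit operations. Put
$$\alpha=\frac1{1+\sqrt q}\in[\tfrac12,1),\qquad\Gamma=\frac{(1+q^{-1/2})^{2N}}{q_0},\qquad\Delta_0=\frac\Gamma R.$$
Let $\sigma$ be the law of a set that contains each user independently with probability $\alpha$. Then
$$1/q_S=\Gamma\sigma(S)^2.\tag{2}$$
For $q=1$, we have $\alpha=1/2$ and $\Delta_0\sim2^N/q_0$.

**Definition 3.** Let $\rho_K(p)$ solve $g_{K,p}(x)=\alpha$, and let $M_K=\sum_i\rho_K(p_i)$. Put
$$\chi(a)=\frac{(1-\alpha)^2}{1-a}+\frac{\alpha^2}a,\qquad \phi_p(\theta)=\min_{0<x\le\rho_1(p)}G_\theta(x)\,\chi(g_{1,p}(x)),$$
$$\mathcal E(M)=\sup_{\theta\ge0}\Bigl[\sum_i\ln\phi_{p_i}(\theta)-\theta M\Bigr],\qquad M_c=\sup_{\theta>0}\frac1\theta\sum_i\ln\phi_{p_i}(\theta).$$

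By (1), $\rho_K(p)$ is unique and is bounded over $p\ge p_{\min}$. Since $g_{K,p}$ is nonincreasing in $K$, we have $M_1\le M_2\le\cdots$.

**Theorem 2.** *Under Assumption 1, the following hold for large $N$.*

(a) $\ \Delta_0e^{\mathcal E(M)}/(4M)\le\Delta^\star\le N^{O(1)}\Delta_0e^{\mathcal E(M)}$.

(b) *If $M\ge M_c$, then $\mathcal E(M)=0$. If $M\le M_c-\varepsilon N$ for a fixed $\varepsilon>0$, then $\mathcal E(M)=\Omega(N)$.*

(c) $\ \max\{N,M_1\}\le M_c\le\sum_i\lceil\rho_1(p_i)\rceil\le M_2$. *Moreover, $M_c=N$ if all $p_i\ge\alpha$, and $M_c=M_1$ if all $p_i\le1/2$.*

### D. The Memory Staircase

Above $M_c$, the polynomial gap can be removed.

**Theorem 3.** *Under Assumption 1, fix an integer $K\ge1$.*

(a) *If $M\le M_{K+1}-N^{3/4}$, then $\Delta^\star\ge(1-o(1))\,\Delta_0/(2K)$.*

(b) *Suppose that $M\ge M_K+N^{3/4}$. If $K=1$, suppose also that $M\ge M_c+N^{3/4}$ or $M\ge\sum_i\lceil\rho_1(p_i)\rceil$. Then $\Delta^\star\le(1+o(1))\,\Delta_0/(2K)$.*

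Thus, above $M_c$, the only memory increments that matter to first order are those near $M_2,M_3,\dots$. The steps seen in [1] come from rounding in particular policies. These steps belong to the optimum, even though the switch is free to spread its registers in any way. The policy in (b) serves requests almost periodically, and it keeps state for each request.

### E. Comparison with Policies without Reuse

**Proposition 1.** *Under Assumption 1, let $\Pi=\prod_i(1-\alpha+\alpha/\sqrt{p_i})^2$. The following hold for large $N$.*

(a) $\ \Delta_0\Pi/(4M)\le\Delta^\circ\le\Delta_0\Pi$, *and the optimal SSR policy of [1] achieves the upper bound.*

(b) *If all $p_i=p\le\alpha$ and $M=N$, then $\Delta_0\chi(p)^N/(4N)\le\Delta^\star\le\Delta_0\chi(p)^N$.*

(c) *If all $p_i\le p_{\max}$ for a fixed $p_{\max}<1$, then $\Delta^\circ\ge e^{\Omega(N)}\Delta^\star$. Moreover, any policy that ties registers to requests in advance has average age at least $e^{\Omega(N)}\Delta_0$, even if a request may hold several registers per user.*

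In this regime, better scheduling within the model of [1] can improve on SSR by a factor of at most $4M$. With uniformly lossy links, reuse improves on it exponentially.

## IV. Numerical Results

The table evaluates our formulas for identical links and $q=1$. The second and third columns give the limit of the $N$th root of the optimal age at $M=N$.

| $p$ | Without reuse | With reuse | $M_c/N$ | $M_2/N$ | $M_3/N$ |
|---|---|---|---|---|---|
| 0.90 | 2.110 | 2 | 1 | 1.111 | 1.667 |
| 0.50 | 2.914 | 2 | 1 | 2 | 3 |
| 0.25 | 4.500 | 2.667 | 2.444 | 4.296 | 6.205 |
| 0.10 | 8.662 | 5.556 | 6.592 | 11.160 | 15.869 |

Consider $p=0.25$. Without reuse, the optimal age is $4.5^N$ up to polynomial factors for every linear memory size. Reuse lowers this to $(8/3)^N$ at $M=N$. From $M=2.45N$ to $M=4.29N$, the optimum is $(1+o(1))2^{N-1}/q_0$. At $M=4.30N$, it is half as large.

These figures are asymptotic, and the polynomial factor in Theorem 1 is too large to be informative for small switches. The leading constant below $M_c$, the behavior inside the threshold windows, and matching bounds for incomplete request sets remain open.

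## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Suppose that $S$ is served $n_S$ times in the first $T$ slots. These slots split into at most $n_S+1$ runs, on each of which the age counts $1,2,\dots$. Hence $\sum_th_S(t)\ge T^2/(2(n_S+1))$. By hypothesis, $\sum_Sy(S)\mathbb E[n_S]/q_S\le BT$. The Jensen and Cauchy–Schwarz inequalities give
$$H_T(\mathcal A)\ge\sum_S\frac T{2(\mathbb En_S+1)}\ge\frac{T\bigl(\sum_S\sqrt{y(S)/q_S}\bigr)^2}{2\bigl(BT+\sum_Sy(S)/q_S\bigr)}.$$
Let $T\to\infty$. ∎

**Proof of Lemma 2.** Let $\beta_i(s)=Q(s_i=s)$. Put $y_i(s)=\beta_i(s)/\nu_i(s)$, with $y_i(s)=0$ if $\beta_i(s)=0$. If only $\nu_i$ is changed, to $\nu_i'$, the objective becomes
$$U\sum_{s:\beta_i(s)>0}\beta_i(s)\,\nu_i(s)/\nu_i'(s).$$
First-order optimality gives $\sum_sy_i(s)\nu_i'(s)\le1$ for all $\nu_i'\in\mathcal P_i(\theta)$. In particular,
$$(1-a_i(k))\,y_i(0)+a_i(k)\,y_i(1)\le e^{\theta k},\qquad k=0,\dots,M.\tag{3}$$

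Set $y(S)=\prod_iy_i(s_i)$. Let $\bar y_i=\max\{y_i(0),y_i(1)\}$ if $i\in W$, and $\bar y_i=y_i(0)$ otherwise. Given the allocation, the $\bar y_i$ are independent and $\mathbb E\bar y_i\le e^{\theta m_i}$. This is (3) with $k=m_i$ if $y_i(1)\ge y_i(0)$, and it follows from (3) with $k=0$ otherwise.

At most $M/2$ requests are attempted in a slot. Each is a subset of $W$, so its price is at most $\prod_i\bar y_i$. Lemma 1 therefore applies with $B=Me^{\theta M}/2$. Finally, $y(S)/q_S=UQ(S)\beta(S)$ on $\mathcal A$. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 1

Write $|\nu_i|=\nu_i(0)+\nu_i(1)$. We need two facts.

**Fact 1.** *Let $0\ne\nu_i\in\mathcal P_i(\theta)$, and let $x$ be the least solution of $a_i(x)=\nu_i(1)/|\nu_i|$. Then $x\le M$ and $|\nu_i|G_\theta(x)\le1$.*

Indeed, $\nu_i=|\nu_i|\,\mathbb E(1-a_i(n),a_i(n))$ for a random integer $n\le M$ with $|\nu_i|\,\mathbb Ee^{\theta n}\le1$. Concavity of $a_i$ gives $x\le\mathbb En$. Since $G_\theta$ is nondecreasing and convex, $G_\theta(x)\le\mathbb Ee^{\theta n}$.

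**Fact 2.** *Let $Z$ be an integer plus a sum of $N$ independent Bernoulli variables, and let $c=1/((N+1)(N+2))$. If $|\mathbb EZ-M|\le\frac12$, then $\mathbb P(Z=M)\ge c$. If $\mathbb EZ\le M+\frac12$, then $\mathbb P(Z\le M)\ge c$.*

By Newton's inequalities, the law of $Z$ is log-concave and hence unimodal. If $\mathbb EZ\le M+\frac12$ and some mode is at least $M$, then
$$\tfrac12\le\mathbb E(M+1-Z)^+=\sum_{j=0}^N(j+1)\mathbb P(Z=M-j)\le\frac{\mathbb P(Z=M)}{2c}.$$
This and its mirror image prove the first claim. For the second, it remains to note that a mode below $M$ has probability at least $1/(N+1)$.

**Proof of Lemma 3.** We build a path of rules along which the expected memory use, conditioned on $W=S$, moves in small steps and ends at or below $M+\frac12$.

*The path.* Let $\theta_j=j/M$ for $0\le j\le J:=\lceil M\ln(2N^2)\rceil$. Take a minimizer for $U_{\mathcal A}(\theta_j)$ and replace each $\nu_i$ by $\frac N{N+1}\nu_i+\frac1{N+1}(1,0)$. The result $\nu^j$ is feasible for $\theta_j$, and
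$$\Psi_{\mathcal A}(\nu^j)\le e\,U_{\mathcal A}(\theta_j)\le e^{1+\theta_jM}F(\mathcal A).\tag{4}$$
The sets $\mathcal P_i(\theta)$ shrink as $\theta$ grows. So the segment from $\nu^j$ to $\nu^{j+1}$, which we call segment $j$, is feasible for $\theta_j$. On it, $\ln\nu(S)$ is concave, so
$$\nu(S)\ge\min\{\nu^j(S),\nu^{j+1}(S)\}>0,\qquad S\in\mathcal A.\tag{5}$$

*The rules.* For $\nu$ on segment $j$, take $x_i$ from Fact 1. Let $\mathbb P_\nu$ describe the experiment with independent $m_i=\langle x_i\rangle$ and no memory limit. Then $\mathbb P_\nu(W=S)=\nu(S)/\prod_i|\nu_i|$.

The rule attached to $\nu$ draws $m_i=k$ with probability $e^{\theta_jk}\,\mathbb P(\langle x_i\rangle=k)/G_{\theta_j}(x_i)$. By Fact 1, it attempts $S$ with probability at least
$$\nu(S)\,\mathbb E_\nu\bigl[e^{\theta_j|m|}\mathbb 1\{|m|\le M\}\bigm|W=S\bigr].\tag{6}$$
Given $W=S$, the $m_i$ remain independent, each on two consecutive integers. Thus Fact 2 applies to $|m|$. Write $\mu_S(\nu)=\mathbb E_\nu[\,|m|\mid W=S]$.

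*The end of the path.* Since $a_i(k)\le kp_i$ and $\theta_J\ge\ln2$, every point of $\mathcal P_i(\theta_J)$ has second coordinate at most $e^{-\theta_J}p_i$. At $\nu^J$, therefore,
$$\frac{a_i(x_i)}{1-a_i(x_i)}\le Ne^{-\theta_J}p_i\le\frac{p_i}{2N}.$$
Hence $x_i=a_i(x_i)/p_i\le1$, and $\mathbb E_\nu[m_i\mid i\notin W]\le x_i/(1-a_i(x_i))\le1/(2N)$. It follows that $\mu_S(\nu^J)\le|S|+\frac12\le M+\frac12$.

*Discretization.* Along a segment, $\nu_i(1)/|\nu_i|$ is a ratio of affine functions, so $x_i$ is continuous and monotone. Consider the functions $\mathbb E_\nu[m_i\mid\mathbb 1\{i\in W\}=s]$ for the at most $2N$ pairs $(i,s)$ that occur in $\mathcal A$. By (5), the conditioning events have positive probability. Each function is continuous and nondecreasing in $x_i$, with values in $[0,M]$.

Their variations along a segment thus sum to at most $2NM$. We can therefore choose $2NM+1$ points on each segment, including its ends, so that every $\mu_S$ changes by at most $1$ between consecutive points. The policy picks uniformly among the resulting $n=J(2NM+1)$ rules.

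Fix $S\in\mathcal A$, and take the first chosen point with $\mu_S\le M+\frac12$. Either it is the start of the path, where $\theta_0=0$, or it has $|\mu_S-M|\le\frac12$. In both cases, Fact 2 shows that (6) is at least $c\,e^{\theta_jM}\nu(S)$. By (4) and (5),
$$\sum_{S\in\mathcal A}\frac1{r_S}\le\frac nc\sum_{j<J}e^{-\theta_jM}\bigl(\Psi_{\mathcal A}(\nu^j)+\Psi_{\mathcal A}(\nu^{j+1})\bigr)\le\frac{(e+e^2)\,nJ}c\,F(\mathcal A).$$
Since $nJ/c=O(N^3M^3\ln^2N)$, the lemma follows. ∎

**Proof of Theorem 1.** A request served independently in each slot with probability at least $r$ has
$$\mathbb Eh_S(t)\le1/r,\qquad\mathbb Eh_S(t)^2\le2/r^2.\tag{7}$$
For the upper bound, mix uniformly the policies that Lemma 3 gives for the at most $N$ families $\mathcal C(\lambda)$.

For the lower bound, apply Lemma 2 to $\mathcal A=\mathcal C(\lambda)$. By Jensen's inequality, $\bigl(\sum_S\sqrt{Q(S)\beta(S)}\bigr)^2\ge e^{-D(Q\|\beta)}$, where $D$ is relative entropy. We claim that $D(Q\|\beta)\le\ln(N+1)$.

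If $\lambda=N$, then $Q=\beta$. Otherwise, all $\nu_i(s)$ are positive, and $P_z(S)\propto z^{|S|}/\nu(S)$ defines a product law on all subsets for each $z>0$. Under $P_1$, the law of $|S|$ is positive and log-concave. We can thus choose $z$ so that $\lambda$ is a mode of $|S|$ under $P_z$. Now $Q$ is $P_z$ conditioned on $|S|=\lambda$, and $\beta$ minimizes $D(Q\|\cdot)$ among product laws. Hence
$$D(Q\|\beta)\le D(Q\|P_z)=-\ln P_z(|S|=\lambda)\le\ln(N+1).$$
Take the supremum over $\theta$ in Lemma 2 and sum over $\lambda$. ∎

## Appendix C: Proof of Theorem 2

Take $N$ so large that all $\rho_1(p_i)\le M$ and $R\ge2^{N-1}$. Then any product law that includes each user with probability at least $1/2$ gives $\mathcal R$ mass at least $1/2$. Note also that $\chi(a)=1+(a-\alpha)^2/(a(1-a))$.

**(a)** Let $\mathcal A$ consist of all $2^N$ subsets, with weights given by (2). Then
$$\Psi_{\mathcal A}(\nu)=\Gamma\prod_i\Bigl(\frac{(1-\alpha)^2}{\nu_i(0)}+\frac{\alpha^2}{\nu_i(1)}\Bigr).$$
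The points $(1-a_i(x),a_i(x))/G_\theta(x)$ with $x\le M$ lie in $\mathcal P_i(\theta)$. By Fact 1, every point of $\mathcal P_i(\theta)$ is dominated by one of them. Since $G_\theta$ is nondecreasing and $\chi$ is least at $\alpha$, some minimizer has this form with $x_i\le\rho_1(p_i)$. Thus
$$U_{\mathcal A}(\theta)=\Gamma\prod_i\phi_{p_i}(\theta).\tag{8}$$
So $F(\mathcal R)\le\Gamma e^{\mathcal E(M)}$, and Lemma 3 gives the upper bound.

For this minimizer, $Q$ is a product law, so $Q=\beta$. With $a=a_i(x_i)\le\alpha$, the odds that it includes user $i$ are $\alpha^2(1-a)/((1-\alpha)^2a)\ge1$. Hence $Q(\mathcal R)\ge1/2$, and Lemma 2 gives the lower bound.

**(b)** The first claim follows from the definitions and $\phi_p(0)=1$. For the second, we show that
$$\theta^{-1}\ln\phi_p(\theta)\to\rho_1(p)\quad\text{as }\theta\to0,\text{ uniformly in }p\ge p_{\min}.\tag{9}$$
Taking $x=\rho_1$ gives $\ln\phi_p\le\theta\rho_1+O(\theta^2)$. The minimizer $x$ therefore has $\chi(g_{1,p}(x))\le1+O(\theta)$. By (1), this forces $x\ge\rho_1-O(\sqrt\theta)$. Since $\ln\phi_p\ge\ln G_\theta(x)\ge\theta x$, (9) follows.

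By (9), there is a fixed $\theta'>0$ such that restricting the supremum defining $M_c$ to $\theta\ge\theta'$ loses at most $\varepsilon N/2$. Then $\mathcal E(M)\ge\theta'\varepsilon N/2$.

**(c)** By (9), $M_c\ge M_1$. Since $\nu_i(1)\le e^{-\theta}$ on $\mathcal P_i(\theta)$, we have $\phi_{p_i}(\theta)\ge\alpha^2e^\theta$. Letting $\theta\to\infty$ gives $M_c\ge N$. Taking $x=\rho_1$ gives $\phi_p(\theta)\le e^{\theta\lceil\rho_1\rceil}$, so $M_c\le\sum_i\lceil\rho_1(p_i)\rceil$. This sum is $N$ if all $p_i\ge\alpha$.

Next, let $k=\lceil\rho_1(p)\rceil$. If $k=1$, then $g_{2,p}(1)=p/2\le\alpha$. If $k\ge2$, consider $k$ LLE trials with $X$ successes. Then $\min\{X,2\}$ is at most the indicator of a success among the first $k-1$ trials plus that of a success among the last $k-1$. So $g_{2,p}(k)\le g_{1,p}(k-1)<\alpha$. In both cases $\rho_2(p)\ge k$, which gives the bound by $M_2$.

It remains to show that $\ln\phi_{p_i}(\theta)\le\theta\rho$ when $p_i\le1/2$, where $\rho=\rho_1(p_i)\ge1$. For the minimizer in (a), the prices in (3) satisfy
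$$\phi_{p_i}(\theta)=\Bigl((1-\alpha)\sqrt{y_i(0)}+\alpha\sqrt{y_i(1)}\Bigr)^2.$$
For integers $k\ge1$, we have $a_i(k+1)\le2a_i(k)$ and $1-a_i(k+1)\ge(1-a_i(k))/2$. So, for $n=\langle\rho\rangle$, the number $2a_i(n)-\alpha$ lies in $[0,1]$. Given $n$, let $s$ be Bernoulli with this parameter. Unconditionally, $s$ is Bernoulli$(\alpha)$.

Put $\bar y=\mathbb Ey_i(s)$ and $\xi=\sqrt{y_i(s)/\bar y}$, so that $\mathbb E\xi^2=1$. The left side of (3) at $k=n$ equals $\bar y\,\mathbb E[(1+\xi^2)/2\mid n]$. For every $\xi\ge0$,
$$\ln\frac{1+\xi^2}2\ge2(\xi-1)-\frac{\xi^2-1}2,$$
because the difference vanishes at $1$ and has derivative $(\xi-1)(\xi^2-\xi+2)/(1+\xi^2)$. Taking logarithms in (3) and using Jensen's inequality, we obtain
$$\theta\rho\ge\ln\bar y+\mathbb E\ln\frac{1+\xi^2}2\ge\ln\bar y+2(\mathbb E\xi-1)\ge\ln\bar y+2\ln\mathbb E\xi=\ln\phi_{p_i}(\theta).\qquad∎$$

## Appendix D: Proof of Theorem 3

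**(a)** Let $1/c_i$ be the right derivative of $g_{K+1,p_i}$ at $\rho_{K+1}(p_i)$. By (1), $0<c_i=O(1)$. By concavity,
$$c_i\bigl(g_{K+1,p_i}(m_i)-\alpha\bigr)\le m_i-\rho_{K+1}(p_i).$$
Hence, for every admissible allocation, the variable
$$Y=\sum_ic_i\Bigl(\frac{\min\{X_i,K+1\}}{K+1}-\alpha\Bigr)$$
has mean at most $-N^{3/4}$ and variance $O(N)$.

Call $S$ *typical* if $|S|\ge N/4$ and $\sum_ic_i(s_i-\alpha)\ge-N^{3/4}/2$. By Chebyshev's inequality, the typical requests have $\sigma$-mass $1-o(1)$.

Suppose that $K+1$ typical requests are attempted in one slot. User $i$ belongs to at most $\min\{X_i,K+1\}$ of them. Averaging their defining inequalities gives $Y\ge-N^{3/4}/2$, an event of probability $O(N^{-1/2})$. At most $4C_0$ typical requests fit in the memory, so the expected number attempted per slot is at most $K+o(1)$. Apply Lemma 1 to the typical requests with $y=1$, and use (2).

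**(b)** Fix an integer $L\ge2$ and let $\delta=L^{-4}$. All $o(1)$ terms refer to $N\to\infty$ with $K$ and $L$ fixed. Each slot is independently a *backup slot* with probability $1/L$, and a *main slot* otherwise.

*Step 1: backup slots.* Consider the experiment with independent $m_i=\langle\rho_1(p_i)\rangle$ and no memory limit, in which $W\sim\sigma$. Let $\mathcal B$ be the set of requests with $\mathbb P(|m|>M\mid W=S)>1/2$.

If $M\ge\sum_i\lceil\rho_1(p_i)\rceil$, then $\mathcal B$ is empty. By Theorem 2(c), this covers $K\ge2$. Otherwise $M\ge M_c+N^{3/4}\ge M_1+N^{3/4}$, and Hoeffding's inequality gives $\sigma(\mathcal B)\le2\mathbb P(|m|>M)\le2e^{-2\sqrt N}$. From (8), and from the feasible point $\nu_i=(1-\alpha,\alpha)/G_\theta(\rho_1(p_i))$, we get
$$e^{-\theta M}U_{\mathcal B}(\theta)\le\Gamma\min\bigl\{e^{-\theta N^{3/4}},\ \sigma(\mathcal B)e^{\theta N}\bigr\}.$$
Splitting at $\theta=N^{-1/2}$ gives $F(\mathcal B)\le2\Gamma e^{-N^{1/4}}$.

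With probability $1/2$, a backup slot runs the opportunistic rule $m_i=\langle\rho_1(p_i)\rangle$. Otherwise it runs the policy of Lemma 3 for $\mathcal B$, or idles if $\mathcal B$ is empty. By (7), the requests in $\mathcal B$ have total expected age $o(\Gamma)$. Every other request receives a backup service, independently in each slot, with probability at least
$$\frac{q_S\sigma(S)}{4L}=\frac1{4L\Gamma\sigma(S)}.\tag{10}$$
The requests with $|S|<N/4$ have $\sigma$-mass $o(1)$, so they also contribute $o(\Gamma)$. In the rest of the proof, $S$ ranges over requests outside $\mathcal B$ with $|S|\ge N/4$.

*Step 2: lanes.* In a main slot, draw independent $m_i=\langle x_i\rangle$, where $g_{K,p_i}(x_i)=\alpha+N^{-1/2}$. By (1), $\sum_ix_i\le M_K+O(\sqrt N)$, so $\mathbb P(|m|>M)=o(1)$. If $|m|>M$, the switch allocates nothing and simulates the $X_i$ with private randomness.

Each user $i$ independently joins a uniformly random set of $\min\{X_i,K\}$ out of $K$ *lanes*. The set $W_\ell$ of users in lane $\ell$ then contains each user independently with probability $\alpha+N^{-1/2}$. Let $\kappa(S|W_\ell)$ be the probability of obtaining $S$ by keeping each member of $W_\ell$ independently with probability $\zeta=\alpha/(\alpha+N^{-1/2})$. Then
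$$\mathbb E\,\kappa(S|W_\ell)=\sigma(S),\qquad\sum_S\kappa(S|W_\ell)\le1,\qquad\kappa(S|W_\ell)\le\zeta^{N/4}=o(1).\tag{11}$$

*Step 3: windows and marks.* Put
$$w_S=\Bigl\lfloor\frac{\Gamma\sigma(S)}{K(L-1)}\Bigr\rfloor,\qquad d_S=\frac{(1-\delta)K(L-1)}{\Gamma\sigma(S)}.$$
Since $\Gamma\sigma(S)=1/(q_S\sigma(S))\ge\alpha^{-N}$, we have $w_S\ge1$ for large $N$, and $d_S=o(1)$ uniformly in $S$.

Request $S$ has *windows* of $w_S$ consecutive slots, one starting every $Lw_S$ slots. The first start is uniform on $\{1,\dots,Lw_S\}$. The request is also assigned a uniform lane $\ell(S)$. These *labels* are drawn once, all independently.

We say that $S$ is *waiting* if the current slot lies in one of its windows and $S$ has had no hit, as defined below, earlier in that window. At position $u\in\{0,\dots,w_S-1\}$ of a window, put
$$\omega_S=1-ud_S\ge\delta,\qquad f_S=\mathbb 1\{S\text{ is waiting}\}/\omega_S.$$
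Outside the windows, put $f_S=0$. In a main slot, define
$$b_S=(1-\delta)KL\,f_S\,\kappa(S|W_{\ell(S)}),\qquad B_\ell=\sum_{S:\ell(S)=\ell}b_S.$$
Note that $b_S\le\epsilon:=KL\zeta^{N/4}/\delta=o(1)$.

Each lane now *marks* requests, using its own random choices. If $B_\ell\le1$, lane $\ell$ marks at most one of its requests, choosing $S$ with probability $b_S$. If $B_\ell>1$, it marks its requests independently with probabilities $b_S$.

The slot is *good* if $|m|\le M$ and all $B_\ell\le1$, and *bad* otherwise. In a good slot, the marked requests are attempted. This is feasible, since each lane marks at most one subset of its own users. In a bad slot, their swaps are only simulated. A *hit* is a successful swap of a marked request, whether real or simulated.

*Step 4: few marks fall in bad slots.* Condition on the labels. Given the past, a waiting request $S$ is hit in the current slot with probability exactly
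$$\eta_S=(1-1/L)(1-\delta)KL\,q_S\sigma(S)/\omega_S=d_S/\omega_S=o(1).$$
By induction on $u$, it is waiting with probability $\omega_S$. Hence $\mathbb Ef_S=1$ inside a window. A window contains no hit with probability $1-w_Sd_S\le\delta+o(1)$.

Given the past and the lane sets, distinct requests $S$ and $S'$ are both marked with probability at most $b_Sb_{S'}\le\epsilon b_S$. If both are waiting, the probability given the past that neither is hit is therefore at most
$$1-\eta_S-\eta_{S'}+\epsilon\eta_S\le(1-\eta_S)(1-\eta_{S'})(1+4\epsilon\eta_S).$$
So $\mathbb E[f_Sf_{S'}]$ grows by a factor of at most $1+4\epsilon\eta_S$ per slot while two of their windows overlap. It equals $1$ when the later window starts, because one factor is then identically $1$. The $\eta_S$ sum to at most $1/\delta$ over a window. Hence $\mathbb E[f_Sf_{S'}]\le e^{4\epsilon/\delta}$ throughout the overlap.

Now average over the labels, in any slot $t>\max_S(L+1)w_S$. The events "$\ell(S)=\ell$ and $t$ lies in a window of $S$" are independent over $S$, each with probability $1/(KL)$. Thus the variables $\tilde f_S=KL\,\mathbb 1\{\ell(S)=\ell\}f_S$ satisfy
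$$\mathbb E\tilde f_S=1,\qquad\mathbb E\tilde f_S^2\le KL/\delta,\qquad\mathrm{Cov}(\tilde f_S,\tilde f_{S'})\le e^{4\epsilon/\delta}-1.$$
They are independent of the current $W_\ell$, and $B_\ell=(1-\delta)\sum_S\kappa(S|W_\ell)\tilde f_S$. By (11),
$$\mathbb E[B_\ell\mid W_\ell]\le1-\delta,\qquad\mathrm{Var}(B_\ell\mid W_\ell)\le e^{4\epsilon/\delta}-1+\epsilon=o(1).$$
By Chebyshev's inequality, a main slot is bad with probability $o(1)$. Since $\mathbb EB_\ell^2=O(1)$, Cauchy–Schwarz gives
$$\sum_S\mathbb E\bigl[b_S\mathbb 1\{\text{bad}\}\bigr]=o(1),\tag{12}$$
uniformly in such $t$.

*Step 5: the age.* Consider the last window of $S$ that ended before $t$. The time since its start is uniform on $\{w_S,\dots,(L+1)w_S-1\}$. If the window contained a real hit, this time bounds $h_S(t)$. Let $e_S(t)$ be the probability that it did not. In that case, we bound $h_S(t)$ by the age that counts only backup services. By (7), (10) and Cauchy–Schwarz,
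$$\mathbb Eh_S(t)\le(1+L/2)\,w_S+4\sqrt2\,L\,\Gamma\sigma(S)\sqrt{e_S(t)}.\tag{13}$$

A window without a real hit has either no hit or a simulated one. The first case has probability at most $\delta+o(1)$. A simulated hit occurs in a given slot with probability at most $q_S\mathbb E[b_S\mathbb 1\{\text{bad}\}]$, and it affects $Lw_S$ later values of $t$. By (2), $\sigma(S)\,q_S\,Lw_S\le2$. So (12) shows that the long-run time average of $\sum_S\sigma(S)e_S(t)$ is at most $\delta+o(1)$.

Sum (13) over $S$, average over $t$, and apply Cauchy–Schwarz once more. Adding the requests handled in Step 1 gives
$$\limsup_TH_T(\mathcal R)\le\Gamma\Bigl(\frac{L+2}{2K(L-1)}+\frac{4\sqrt2}L+o(1)\Bigr).$$
Let $N\to\infty$, and then $L\to\infty$. ∎

## Appendix E: Proof of Proposition 1

**(a)** Take $y(S)=1/v(S)$. Each scheduled request contributes expected price at most $1$, so Lemma 1 applies with $B=M/2$. The sum of $(q_Sv(S))^{-1/2}$ over all subsets is $\sqrt{\Gamma\Pi}$. After normalization, these terms form a product law with marginals at least $1/2$. Hence $\mathcal R$ carries at least half of the sum, which gives the lower bound.

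For the upper bound, schedule one request per slot with probability proportional to $(q_Sv(S))^{-1/2}$, and use (7). An SSR policy draws a cardinality and then fills the memory with requests of that cardinality, with prescribed marginals. It can keep the same cardinality distribution and use marginals at least as large, so it does no worse.

**(b)** For arbitrary $p_i$, give each user one register, keep each connected user independently with probability $\min\{1,\alpha/p_i\}$, and attempt the resulting set if it is a request. By (2) and (7),
$$\Delta^\star\le\Delta_0\prod_i\chi(\min\{p_i,\alpha\}).\tag{14}$$
This gives the upper bound.

For the lower bound, use product prices with $y(0)=(1-\alpha)^2/(1-p)^2$ and $y(1)=\alpha^2/p^2\ge y(0)$. The function $y(0)+(y(1)-y(0))g_{1,p}(x)$ is positive, nondecreasing and concave, and equals $\chi(p)$ at $x=1$. Since $|m|\le N$, the AM–GM and Jensen inequalities give $\mathbb E\,y(W)\le\chi(p)^N$. Thus Lemma 1 applies with $B=N\chi(p)^N/2$. As in (a), $\sum_{S\in\mathcal R}\sqrt{y(S)/q_S}\ge\sqrt\Gamma\,\chi(p)^N/2$.

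**(c)** For every $p<1$, we have $\chi(\min\{p,\alpha\})<(1-\alpha+\alpha/\sqrt p)^2$. This is clear for $p\ge\alpha$. For $p<\alpha$, the difference is
$$\frac{2\alpha(1-\alpha)}{\sqrt p}-\frac{(1-\alpha)^2p}{1-p}>0.$$
By continuity, the ratio of the two sides is bounded away from $1$ on $[p_{\min},p_{\max}]$. The first claim follows from (a) and (14).

For the second claim, a request with $|S|\ge N/4$ holds at most $C_0N$ registers. At least $N/8$ of its users therefore have at most $8C_0$ of these registers each. All of them connect with probability at most $(1-(1-p_{\max})^{8C_0})^{N/8}=e^{-\Omega(N)}$. At most $4C_0$ such requests can be scheduled in a slot, and the requests with $|S|\ge N/4$ have $\sigma$-mass $1-o(1)$. Apply Lemma 1 to them with $y=1$ and $B=e^{-\Omega(N)}$. ∎
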